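\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\setcitestyle{aysep={}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\supp}{\operatorname{supp}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\mathrm{Id}}

\title{Exact Quantum Search for Standard Quadratic Programming:
A Short Proof by a Division-Free Trace Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cesarone, Corradini and Scozzari recently showed that a rational standard
quadratic program (StQP) can be solved exactly by quantum search over supports,
with all oracle costs counted. Their oracle rests on a reduced linear system,
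fraction-free elimination and back substitution. We give a shorter proof of
their theorem that needs none of these. After a constant is added to all matrix
entries, each support is described by one nonnegative score, which is zero
exactly when the support is inadmissible. A single matrix recurrence, with no
pivots, divisions or branches, yields the score and the minimizer on the face.
Searching over the ranks of the supports also removes Dicke states and rotation
synthesis. The resulting algorithm uses only Hadamard, NOT, CNOT and Toffoli
gates, and it meets the original gate, qubit and verification bounds for all
values of the parameters.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $Q\in\mathbb Q^{n\times n}$ be symmetric, let $e$ denote an all-ones vector,
and let $\Delta^n=\{x\ge0: e^Tx=1\}$. The standard quadratic program is
\begin{equation}\label{eq:stqp}
(\mathrm{StQP})\qquad \min_{x\in\Delta^n}x^TQx .
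\end{equation}
It includes maximum clique \citep{Motzkin1965} and is therefore NP-hard;
see \citet{Bomze1998} for background.

\paragraph{Quantum search over supports.}
Some minimizer of \eqref{eq:stqp} is interior to a face on which the objective
is strictly convex \citep{Scozzari2008,Cesarone2011}. The supports of such faces
are called admissible. They form a finite set, so the minimum-finding algorithm
of \citet{Durr1996} applies once a circuit for comparing supports is available.
\citet{CCS2026} built such a circuit. Their main result (Theorem~4 of that paper)
is an algorithm that returns an exact rational minimizer with probability at
least $1-\delta$, with explicit resource bounds that we recall in
Section~\ref{subsec:bounds}. Theirs is the only earlier proof we know of. For
binary quadratic programs of fixed cardinality, a related Grover search is given
by \citet{Yuan2026}.

\paragraph{The difficulty: solving a linear system coherently.}
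The principal submatrix $Q_I$ of an admissible support can be singular.
\citet{CCS2026} therefore eliminate one variable and apply the method of
\citet{Bareiss1968} to the reduced system. They must then prove that every
division is exact, identify the pivots and the back-substituted values with
determinants, bound these determinants, and define the circuit after a pivot has
failed. Their search starts from Dicke states, so a finite gate set requires a
further analysis of synthesis errors.

\paragraph{Contributions.}
We reprove the theorem by three changes to this construction.
\begin{enumerate}[leftmargin=*]
\item \emph{A shift replaces the reduced system} (Section~\ref{sec:supports}).
Adding a multiple of $ee^T$ gives an equivalent matrix $A$ with positive entries.
A support $I$ is then admissible if and only if $A_I\succ0$ and $A_I^{-1}e>0$,
and the problem is to maximize $e^TA_I^{-1}e$.
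\item \emph{A trace recurrence replaces elimination} (Section~\ref{sec:integer}).
All the required integers come from iterating
$X\leftarrow\tr(A_IX)\,\Id-jA_IX$ for $j=1,\dots,k$, where $k=|I|$. Correctness
and bit length each follow from a short induction. The recurrence takes $O(k^4)$
arithmetic operations, against $O(k^3)$ for elimination. However, each of its
products has one short factor, and this keeps it within the same gate bound.
\item \emph{Ranks replace incidence strings} (Section~\ref{sec:reversible}).
Decoding the rank of a support gives the addresses of its matrix entries
directly, and Hadamard gates prepare the initial state exactly.
\end{enumerate}

\paragraph{Scope and positioning.}
The tools are known; what we contribute is their use to shorten the proof. The
value $(e^TQ_I^{-1}e)^{-1}$ of a positive definite face appears in
\citet[eq.~(13)]{Cesarone2011}. For nonnegative matrices, its reciprocal is the
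magnitude used by \citet{Leinster2016} to maximize diversity. The shift is a
familiar device for matrix games and for StQP. The recurrence is the
Faddeev--Le~Verrier algorithm \citep[see][]{Johansson2020} with denominators
cleared. Ranks are those of the combinatorial number system
\citep[Section~7.2.1.3]{Knuth2011}, which \citet{Khattar2025} also decode
reversibly. The search by cardinality layers and the order within a layer are
taken from \citet{CCS2026}, but none of their lemmas is used. Beyond elementary
linear algebra and schoolbook arithmetic, our main theorem assumes only quantum
minimum finding, as theirs does.

\medskip
\noindent\textbf{Organization.} Section~\ref{sec:supports} defines the score of a
support. Section~\ref{sec:integer} computes it in integers, and
Section~\ref{sec:reversible} turns the computation into an oracle.
Section~\ref{sec:search} proves the theorem, and Section~\ref{sec:conclusions}
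concludes.

\section{Support characterization of StQP}
\label{sec:supports}

\subsection{Scaling and shifting}

Let $D>0$ be a common denominator of the entries of $Q$, and put
\[
B=1+\Bigl\lceil\log_2\bigl(1+\max_{i,j}|Dq_{ij}|\bigr)\Bigr\rceil,
\qquad A=DQ+2^{B-1}ee^T .
\]
The entries of $A$ are integers in $[1,2^B-1]$. On the simplex,
$x^TAx=D\,x^TQx+2^{B-1}$. Hence $A$ and $Q$ have the same minimizers on every
subset of $\Delta^n$, and we work with $A$ from now on.

The \emph{convexity graph} $G$ joins $i\ne j$ when $q_{ii}+q_{jj}-2q_{ij}>0$, or
equivalently when $(e_i-e_j)^TA(e_i-e_j)>0$. Throughout, $U\in\{1,\dots,n\}$ is a
given upper bound on its clique number; one may always take $U=n$.

\subsection{Admissible supports and their scores}

Let $I\subseteq\{1,\dots,n\}$ have $k\ge1$ elements, and let $M=A_I$ be the
corresponding principal submatrix. The support $I$ is \emph{admissible} if
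\begin{enumerate}[label=(\roman*)]
\item $d^TMd>0$ for all $d\ne0$ with $e^Td=0$, and
\item the minimum of $u^TMu$ over $\Delta^k$ is attained at a vector $u>0$.
\end{enumerate}
These conditions express strict convexity on the face and interiority of its
minimizer. They are unaffected by the passage from $Q$ to $A$, and they define
the same family as in \citet{CCS2026}. Singletons are admissible. Taking
$d=e_i-e_j$ in (i) shows that an admissible support is a clique of $G$, so it has
at most $U$ elements.

Suppose that (ii) holds, and let $v=u^TMu$, which is positive because $M$ has
positive entries. If $e^Td=0$, then $u+sd\in\Delta^k$ for small $|s|$, so
minimality gives $d^TMu=0$. Consequently
\begin{equation}\label{eq:split}
Mu=ve,\qquad (\alpha u+d)^TM(\alpha u+d)=\alpha^2v+d^TMd
\quad(\alpha\in\mathbb R,\ e^Td=0).
\end{equation}

The next result is known \citep[Corollary~4]{Cesarone2011}. We prove it by the
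usual minimal-support argument, as in \citet{Motzkin1965}.

\begin{proposition}[An optimal admissible support]\label{prop:exists}
For each $K\in\{1,\dots,n\}$, some minimizer of $x^TAx$ over
$\{x\in\Delta^n:|\supp(x)|\le K\}$ has admissible support.
\end{proposition}

\begin{proof}
The feasible set is compact. Choose a minimizer with smallest support $I$, and
let $u$ be its restriction to $I$. Then (ii) holds. Suppose that $d\ne0$,
$e^Td=0$ and $d^TMd\le0$. Since $d$ has a negative entry, we can increase $s$
from $0$ until a coordinate of $u+sd$ first vanishes. By \eqref{eq:split} the
objective does not increase. This gives a minimizer with smaller support, a
contradiction.
\end{proof}

\begin{proposition}[Admissibility after the shift]\label{prop:admissible}
The support $I$ is admissible if and only if $M\succ0$ and $M^{-1}e>0$. In that
case the minimum of $u^TMu$ over $\Delta^k$ is $1/(e^TM^{-1}e)$, attained at
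$u=M^{-1}e/(e^TM^{-1}e)$.
\end{proposition}

\begin{proof}
Let $I$ be admissible. Every vector has the form $\alpha u+d$ with $e^Td=0$, so
(i) and \eqref{eq:split} give $M\succ0$ and $M^{-1}e=u/v>0$.
Conversely, let $M\succ0$ and $M^{-1}e>0$. Then (i) holds. Put
$v=1/(e^TM^{-1}e)$ and $u=vM^{-1}e$, a positive vector of $\Delta^k$. Since
$Mu=ve$, we have $(u+d)^TM(u+d)=v+d^TMd\ge v$ whenever $e^Td=0$. This proves (ii)
and the formulas.
\end{proof}

Define the \emph{score} of $I$ by
\[
\sigma(I)=\begin{cases}e^TA_I^{-1}e,& I\text{ admissible},\\
0,&\text{otherwise.}\end{cases}
\]
A positive score is the reciprocal of the minimum on the face. By the two
propositions,
\begin{equation}\label{eq:finite}
\Bigl(\min_{x\in\Delta^n,\ |\supp(x)|\le K}x^TAx\Bigr)^{-1}
=\max_{1\le|I|\le\min\{K,U\}}\sigma(I).
\end{equation}

\section{Exact integer evaluation of the score}
\label{sec:integer}

For $M=A_I$ of order $k$, define integers $t_j$, integer matrices $X_j$ and an
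integer vector $z$ by
\begin{equation}\label{eq:rec}
X_0=\Id,\qquad t_j=\tr(MX_{j-1}),\qquad X_j=t_j\,\Id-jMX_{j-1}
\quad(j=1,\dots,k),
\end{equation}
and $z=kX_{k-1}e$. Write $L_k=B+\log_2(k+1)$.

\begin{proposition}[Trace certificates]\label{prop:trace}
For every nonempty support $I$:
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item $I$ is admissible if and only if $t_1,\dots,t_k$ and $z_1,\dots,z_k$ are
all positive. In that case $\sigma(I)=e^Tz/t_k$, and $z/(e^Tz)$ is the minimizer
on the face.
\item The numbers $t_j$ and $e^Tz$, and the entries of $X_j$ and $z$, fit in
signed registers of a width $\tau=O(kL_k)$ that depends only on $k$ and $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Diagonalize $M$, with eigenvalues $\lambda_1,\dots,\lambda_k$. Let $E_j$ be
their $j$th elementary symmetric polynomial, and let $E_j^{(h)}$ be the same
polynomial with $\lambda_h$ omitted. Comparing monomials gives
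\[
\sum_h\lambda_hE_{j-1}^{(h)}=jE_j,\qquad E_j-\lambda_hE_{j-1}^{(h)}=E_j^{(h)} .
\]
By induction on $j$, the first identity gives $t_j=j!\,E_j$, and the second shows
that $X_j$ is diagonal in the eigenbasis, with entries $j!\,E_j^{(h)}$. Since
$E_k^{(h)}=0$, we get $X_k=0$. Thus $X_ke=0$, which reads
\[
Mz=t_ke .
\]
If $M\succ0$, every $E_j$ is positive. Conversely, if every $E_j$ is positive,
then $\prod_h(s+\lambda_h)=s^k+E_1s^{k-1}+\dots+E_k$ has no root $s\ge0$, so
$M\succ0$. Hence $M\succ0$ exactly when all $t_j$ are positive, and then
$M^{-1}e=z/t_k$. Now apply Proposition~\ref{prop:admissible}.

(b) Let $C=2k^22^B$. If the entries of $X_{j-1}$ are at most $C^{j-1}$ in absolute
value, then $t_j$ and the entries of $jMX_{j-1}$ are at most
$k^22^BC^{j-1}=C^j/2$. So the entries of $X_j$ are at most $C^j$. All the listed
numbers are therefore at most $kC^k$ in absolute value, and
$\tau=2+\lceil\log_2(kC^k)\rceil$ suffices.
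\end{proof}

For example, take $Q=\bigl(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr)$
and $I=\{1,2\}$, so that $Q_I$ is singular. Then
$M=Q+2ee^T$, $t_1=6$, $t_2=16$ and $z=(4,4)^T$. The minimizer is
$(\tfrac12,\tfrac12)^T$, and the optimal value for $Q$ is $16/8-2=0$.

\section{Reversible realization of the search oracle}
\label{sec:reversible}

Fix $k$ with $2\le k\le U$. Put $N_k=\binom nk$ and
$\ell=\lceil\log_2(n+1)\rceil$.

\subsection{Ranks and the layer order}

Given an integer $0\le r<N_k$, set $r_k=r$. For $j=k,\dots,1$, let $i_j$ be the
index $c\in\{1,\dots,n\}$ for which
\begin{equation}\label{eq:unrank}
\binom{c-1}{j}\le r_j<\binom cj,\qquad\text{and set}\qquad
r_{j-1}=r_j-\binom{c-1}{j}.
\end{equation}
The intervals in \eqref{eq:unrank} partition $[0,\binom nj)$. The $c$th has length
$\binom{c-1}{j-1}$, which is the number of $j$-sets with largest element $c$.
By induction on $k$, the map $r\mapsto I(r)=\{i_1<\dots<i_k\}$ is therefore a
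bijection onto the $k$-subsets of $\{1,\dots,n\}$.

Let $m$ be least with $2^m>N_k$. Then $2^m\le2N_k$, and $m\le k\ell$ because
$N_k\le n^k<2^{k\ell}$. A \emph{label} is an integer $0\le r<2^m$. Assign to it
the pair $(p,q)=(e^Tz,t_k)$ if $r<N_k$ and $I(r)$ is admissible, and
$(p,q)=(0,1)$ otherwise. We call $p/q$ the score of the label; for $r<N_k$ it
equals $\sigma(I(r))$. Order the labels by decreasing score, with ties broken by
the label:
\begin{equation}\label{eq:order}
r\prec r'\iff pq'>p'q\quad\text{or}\quad(pq'=p'q\ \text{and}\ r<r').
\end{equation}
This is a strict total order, and it needs no separate rule for inadmissible
supports.

\subsection{The phase oracle}

An \emph{update of size $S$} replaces a work register $y$ by $y\oplus f(x)$. Here
$x$ is the content of the other registers, and $f$ is a circuit over AND, XOR and
NOT with at most $S$ gates and at most $S$ output bits. The following is the
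construction of \citet{Bennett1973}.

\begin{lemma}[Clean embedding]\label{lem:clean}
Suppose that a list of updates of sizes $S_1,\dots,S_N$, acting on $b$ work bits
that are initially zero, computes a bit $\phi(x)$ of the input $x$. Then
$|x\rangle\mapsto(-1)^{\phi(x)}|x\rangle$ can be implemented with
$O(\sum_iS_i)$ Hadamard, NOT, CNOT and Toffoli gates. The circuit uses
$O(b+\max_iS_i)$ work qubits and returns them to zero.
\end{lemma}

\begin{proof}
To perform an update, write each gate of $f$ to a fresh scratch qubit, XOR the
outputs into $y$, and undo the gates of $f$. The scratch qubits are then zero
and can be reused. After the last update, XOR $\phi(x)$ into a qubit prepared in
$(|0\rangle-|1\rangle)/\sqrt2$. Finally, undo this preparation and all the
updates.
\end{proof}

Define
\[
\Gamma'_k=k^2n^2(B+\ell)+k^5BL_k,\qquad \Xi'_k=k^2\ell+k^4BL_k .
\]

\begin{proposition}[Comparison oracle]\label{prop:oracle}
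Let an incumbent label $r'$ and its pair $(p',q')$ be held in input registers.
The map $|r\rangle\mapsto(-1)^{[r\prec r']}|r\rangle$ has a clean implementation
with $O(\Gamma'_k)$ gates on $O(\Xi'_k)$ qubits.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:clean} to the following list of updates.

\emph{Decoding.} Use $k\ell$ bits for each $r_j$ and $\ell$ bits for each $i_j$.
For $j=k,\dots,1$ and each $c\le n$, one update XORs $c$ into $i_j$ and
$r_j-\binom{c-1}{j}$ into $r_{j-1}$ if the inequalities in \eqref{eq:unrank} hold.
The binomial coefficients are constants below $2^{k\ell}$. This gives $kn$
updates of size $O(k\ell)$.

\emph{Loading.} For each pair $h,h'\le k$ and each pair $c,c'\le n$, one update
XORs the constant $A_{cc'}$ into $M_{hh'}$ if $(i_h,i_{h'})=(c,c')$. This is a
plain table lookup \citep[cf.][]{Babbush2018}. It takes $k^2n^2$ updates of size
$O(B+\ell)$.

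\emph{Recurrence.} For $j=1,\dots,k$, one update writes $(t_j,X_j)$, using
arithmetic modulo $2^\tau$. For $r<N_k$ the results are exact, by
Proposition~\ref{prop:trace}(b). The matrix $MX_{j-1}$ requires $k^3$ products of
a nonnegative $B$-bit entry of $M$ with a $\tau$-bit integer. Each product
consists of $B$ shifted conditional additions and costs $O(B\tau)$. The sums, the
trace, and multiplication by $j$ through repeated addition cost $O(k^3\tau)$
altogether. This gives $k$ updates of size $O(k^3B\tau)=O(k^4BL_k)$.

\emph{Comparison.} One update forms $z$ and $e^Tz$, tests $r<N_k$ and the signs in
Proposition~\ref{prop:trace}(a), selects $(p,q)$, and evaluates \eqref{eq:order}
with products of width $2\tau$. If $r\ge N_k$, it selects $(0,1)$ whatever the
earlier registers contain. Its size is $O(k\ell+k^2\tau+\tau^2)$, which is
$O(k\ell+k^3BL_k)$ because $L_k\le2kB$.

The sizes sum to $O(\Gamma'_k)$, and each of them is $O(\Xi'_k)$. The registers,
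inputs included, hold $O(k^2\ell+k^2B+k^3\tau)=O(\Xi'_k)$ bits.
\end{proof}

\section{Quantum support search and resource analysis}
\label{sec:search}

\subsection{Layerwise minimum finding}

\begin{lemma}[{\citealp[Theorem~1]{Durr1996}; \citealp[Theorem~3]{Boyer1998}}]
\label{lem:dh}
Let $N$ basis states be strictly and totally ordered, and let a circuit $P$ map
$|0\rangle$ to their uniform superposition. There is a procedure that always stops
within $O(\sqrt N)$ steps and returns the least element with probability at least
$1/2$. Each step is of one of two kinds:
\begin{itemize}[leftmargin=*]
\item a Grover iteration, which flips the phase of the predecessors of a
classically stored incumbent and then applies
$P(2|0\rangle\langle0|-\Id)P^\dagger$;
\item a trial, which uses one application of $P$, one measurement, and one
classical verification of the outcome against the incumbent.
\end{itemize}
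\end{lemma}

The cited analyses are phrased in terms of iterations. They bound the trials too,
since the estimate of \citet{Boyer1998} charges at least $1/2$ to each pass
through its main loop.

\paragraph{Algorithm.}
Let $\delta\in(0,1/2]$ and $R'=\lceil\log_2(1/\delta)\rceil$.
\begin{enumerate}[leftmargin=*]
\item Find a singleton of largest score, that is, a least diagonal entry of $A$.
\item For $k=2,\dots,U$, run the procedure of Lemma~\ref{lem:dh} independently
$R'$ times on the labels of layer $k$, with the order \eqref{eq:order}. Take $P$
to be a Hadamard gate on each of the $m$ label qubits.
\item Among the singleton and the returned labels, choose one of largest score.
Its score is positive, so it represents an admissible support $I$. Output the
vector that equals $z/(e^Tz)$ on $I$ and zero elsewhere.
\end{enumerate}

\subsection{Correctness and explicit resource bounds}
\label{subsec:bounds}

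For $U\ge2$, the bounds of \citet{CCS2026} are expressed through
$R=\lceil\log_2((U-1)/\delta)\rceil$ and
\begin{align*}
\Gamma_k&=nk\ell^2+k^2n^2(B+\ell)+k^5L_k^2+W_U^2+n,\\
\Xi_k&=n\ell^2+k\ell+k^2(B+1)+k^5L_k^2+W_U^2+n .
\end{align*}
Here $W_U=O(UL_U)$ is a register width in their construction, whose exact value we
do not need. Their theorem is the last sentence of the following statement,
together with the correctness claim.

\begin{theorem}[Exact quantum support search]\label{thm:main}
Let $Q\in\mathbb Q^{n\times n}$ be symmetric, let $U\in\{1,\dots,n\}$ bound the
clique number of its convexity graph, and let $\delta\in(0,1/2]$. With probability
at least $1-\delta$, the algorithm outputs a rational global minimizer of
\eqref{eq:stqp}. It does not construct the family of admissible supports. For
$U\ge2$ it uses
\[
O\Bigl(R'\sum_{k=2}^U\sqrt{N_k}\,\Gamma'_k\Bigr)
\ \text{Hadamard, NOT, CNOT and Toffoli gates},
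\]
$O(\Xi'_U)$ qubits, and $O(R'\sqrt{N_k})$ classical verifications in layer $k$.
In particular, these three quantities are respectively
\[
O\Bigl(R\sum_{k=2}^U\sqrt{N_k}\,(nk+\Gamma_k)\Bigr),\qquad
O\Bigl(n+\max_{2\le k\le U}\Xi_k\Bigr),\qquad O\bigl(R\sqrt{N_k}\bigr).
\]
\end{theorem}

\begin{proof}
Fix a support $I^*$ attaining the maximum in \eqref{eq:finite} for $K=n$. If
$|I^*|=1$, step~1 finds a support with the same score. Otherwise the least label
of layer $|I^*|$ has that score, and all $R'$ runs in this layer miss it with
probability at most $2^{-R'}\le\delta$. Outside this event, step~3 selects a
support of maximum score. By \eqref{eq:finite} and
Proposition~\ref{prop:trace}(a), the output is then a rational global minimizer.

A run in layer $k$ has $O(\sqrt{2^m})=O(\sqrt{N_k})$ steps. The reflection
$2|0\rangle\langle0|-\Id$ is, up to sign, the phase oracle of $[r=0]$, so it costs
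$O(m)$ gates and qubits by Lemma~\ref{lem:clean}. Rewriting the incumbent registers
takes $O(m+\tau)$ NOT gates. By Proposition~\ref{prop:oracle}, each step therefore
uses $O(\Gamma'_k)$ gates on $O(\Xi'_k)$ qubits, and at most one verification.
Successive runs reuse the same qubits, which proves the first set of bounds.

For the second set, note that $R'\le R$ and $B\le L_k$, so $\Gamma'_k\le\Gamma_k$.
Also $k^2\ell\le\ell^2+k^4$, so $\Xi'_k\le2\Xi_k$.
\end{proof}

\begin{corollary}[Cardinality constraint]
For $K\in\{1,\dots,n\}$, Theorem~\ref{thm:main} holds for \eqref{eq:stqp} with the
constraint $|\supp(x)|\le K$, when $U$ is replaced by $\min\{K,U\}$ in the
algorithm and in the bounds.
\end{corollary}

\begin{proof}
Repeat the proof, using \eqref{eq:finite} for this $K$.
\end{proof}

\paragraph{Classical processing.}
A verification executes the updates of Proposition~\ref{prop:oracle} on one label,
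in $O(\Gamma'_k)$ bit operations. Step~3 adds one comparison of two fractions per
run. The optimal value for $Q$ is $(t_k/(e^Tz)-2^{B-1})/D$, evaluated at the
selected support. As in \citet{CCS2026}, the one-time costs of scaling the input,
choosing $U$ and writing the circuit descriptions are counted separately.

\paragraph{Finite gate set.}
Every gate in Theorem~\ref{thm:main} has an exact Clifford+$T$ implementation of
constant size. The finite-gate result of \citet[Theorem~5]{CCS2026} thus follows
at once, without its synthesis term.

\subsection{Comparison with the original algorithm}

The use of ranks is optional: the same oracle also proves the theorem for the
search procedure of \citet{CCS2026} itself. That procedure labels a support by its
$n$-bit incidence string, read as an integer. It puts admissible supports first,
in order of objective value, and uses the label both to break ties and to order
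the inadmissible supports. This is exactly \eqref{eq:order}.

For these labels, replace the decoding step by $k$ updates of size $O(n\ell)$. The
$j$th scans the string with an $\ell$-bit counter and writes the position of its
$j$th one. Replace the test $r<N_k$ by the test that the string has $k$ ones,
which also has size $O(n\ell)$. Comparing labels now costs $O(n)$. The oracle then
has $O(\Gamma'_k)$ gates and $O(n\ell+\Xi'_k)=O(\Xi_k)$ qubits. For $P$, take the
circuit of \citet{Bartschi2019}, which prepares the uniform superposition of the
strings of weight $k$ with $O(nk)$ gates when exact rotations are allowed. With $R$
runs per layer, the proof of Theorem~\ref{thm:main} gives the original bounds.

\section{Conclusions}
\label{sec:conclusions}

Once the matrix has positive entries, StQP asks for a support of largest score, and
the score comes from a fixed sequence of integer additions and multiplications. The
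proof of exact quantum support search thus reduces to the identity
\eqref{eq:split}, the recurrence \eqref{eq:rec} and a count of schoolbook
operations. As a by-product, the number of qubits is logarithmic in $n$ for fixed
$U$ and $B$. Our bounds are asymptotic. We have not generated the circuits, and we
make no claim that they are smaller than those of \citet{CCS2026} on small
instances, or that they outperform classical exact methods.

\end{document}
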